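\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calT}{\mathcal{T}}
\title{Critical Growth Exponents for Tensor Methods\\ Under Local Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how fast the $(p+1)$-th derivative of a nonconvex function may grow with its gradient before $p$-th order methods lose all dimension-free guarantees. Suppose that $\|\nabla^{p+1}f\|\le L_0+L_1\|\nabla f\|^\alpha$ and that the initial gap and gradient are bounded. For $p=2$ and $p=3$ the critical exponent is $p+1$. Below it, an adaptive method finds an $\epsilon$-stationary point in the optimal $\calO(\epsilon^{-(p+1)/p})$ evaluations, and above it no bound exists. For every $p\ge4$ the critical exponent drops to $1$. Under any superlinear growth, however slow, no deterministic or randomized algorithm has a dimension-free bound. When $\alpha>1$, the number of evaluations grows at least like a power of the dimension, even for fixed $\epsilon$.
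\end{abstract}

\section{Introduction}

Worst-case bounds for methods that use $p$ derivatives of $f$ are usually proved when $\nabla^pf$ is globally Lipschitz. A point with $\|\nabla f\|\le\epsilon$ is then found in $\calO(\epsilon^{-(p+1)/p})$ evaluations \cite{Birgin}, and this order is optimal \cite{Carmon}. The hypothesis excludes objectives that grow quickly. For $p=1$, Zhang et al.\ \cite{Zhang} therefore replaced it by $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$. Linear growth is not essential there: Li et al.\ \cite{Li} showed that gradient descent keeps its rate when the right-hand side is any subquadratic function of the gradient norm. This admits objectives such as $\exp(\|x\|^2)$.

At higher order, most results assume a two-point condition, in which the variation of $\nabla^pf$ around $x$ is controlled by the gradient at $x$. The case $p=2$ is treated in \cite{Xie,Gratton,Semenov}. Jerad \cite{Jerad} covers every $p$, with additional one-sided bounds on the intermediate tensors. His condition is verified \cite[Lemma~2.1]{Jerad} from a bound on the Hessian together with the case $\alpha=1$ of the pointwise inequality
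\begin{equation}\label{power}
\|\nabla^{p+1}f(x)\|\le L_0+L_1\|\nabla f(x)\|^\alpha ,
\end{equation}
and he suggests looking for broader assumptions. Since then, Obzherin, Gasnikov and Kamzolov \cite{Obzherin} have studied a two-point condition with exponent $\alpha\in[0,1]$. Fang, Marumo and Takeda \cite{Fang} have shown that \eqref{power} alone suffices when $p=2$ and $\alpha=1$. All these higher-order results stop at linear growth.

We ask how large $\alpha$ can be in \eqref{power}, and whether a higher order tolerates faster growth. Scaling suggests the threshold $p+1$, because the case $\alpha=p+1$, $L_0=0$ is invariant under dilations of $x$. This agrees with \cite{Li} for $p=1$. We prove that the prediction is right for $p=2,3$ and wrong for all $p\ge4$:
\begin{center}
\begin{tabular}{c|c|c}
order & $\calO(\epsilon^{-(p+1)/p})$ evaluations & no dimension-free bound\\ \hline
$p=2$ & $\alpha<3$ & $\alpha>3$\\
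$p=3$ & $\alpha<4$ & $\alpha>4$\\
$p\ge4$ & $\alpha\le1$ & $\alpha>1$
\end{tabular}
\end{center}
As in \cite[Theorem~3.1]{Jerad}, bounds may depend on the initial gap and the initial gradient. From order four on, the linear growth chosen in \cite{Jerad} is thus exactly the limit of the pointwise condition.

The break occurs because a cubic with negative curvature at a point must decrease substantially along a line through it, while a quartic need not. Quartics can encode many steep cliffs of tiny height, and \eqref{power} allows $\nabla^pf$ to change abruptly across each of them. A break between degrees three and four is also known in the computational complexity of finding local minima of polynomials \cite{Ahmadi}.

Section~\ref{sec:method} states the assumptions and the algorithm. Subsection~\ref{sec:linear} deals with linear growth, Subsection~\ref{sec:low} with orders two and three, and Subsection~\ref{sec:high} with higher orders. Open questions are collected in Section~\ref{sec:concl}.

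\medskip
\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and for the norms it induces on tensors. The amount of negative curvature at $x$ is $\lambda(x)=\max(0,-\lambda_{\min}(\nabla^2f(x)))$. The Taylor polynomial is $T_{f,p}(x,s)=\sum_{i=0}^p\nabla^if(x)[s]^i/i!$.

\section{A Tensor Method for Pointwise Local Smoothness}\label{sec:method}

Fix $p\ge2$ and a nondecreasing function $\ell:[0,\infty)\to(0,\infty)$. Starting from $x_0\in\R^n$, we seek an $\epsilon$-stationary point, meaning a point where $\|\nabla f\|\le\epsilon$.

\begin{assumption}\label{as1}
$f\in C^{p+1}(\R^n)$.
\end{assumption}
\begin{assumption}\label{as2}
$f(x_0)-\inf f\le\Delta$ and $\|\nabla f(x_0)\|\le\Gamma$.
\end{assumption}
\begin{assumption}\label{as3}
$\|\nabla^{p+1}f(x)\|\le\ell(\|\nabla f(x)\|)$ for all $x\in\R^n$.
\end{assumption}

An evaluation returns $f$ and its first $p$ derivatives at one point. We call $\ell$ \emph{tractable at order $p$} if, for all $\Delta,\Gamma,\epsilon>0$, there is a number $k$ with the following property. In every dimension, some algorithm evaluates an $\epsilon$-stationary point within $k$ evaluations, with probability at least $1/2$, for all $f$ and $x_0$ satisfying Assumptions~\ref{as1}--\ref{as3}. The algorithm may be randomized and may know all the parameters.

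Assumption~\ref{as3} gives no useful Taylor bound on a ball, since the gradient may be huge in directions of high curvature. We estimate the error along curves instead.

\begin{lemma}\label{lem:taylor}
Suppose that Assumption~\ref{as1} holds. Let $\gamma:[0,t]\to\R^n$ be a piecewise $C^1$ curve from $0$ to $s$. Then
\begin{equation}\label{rem}
f(x+s)-T_{f,p}(x,s)=\frac1{p!}\int_0^t\nabla^{p+1}f(x+\gamma(\tau))[\gamma'(\tau)][s-\gamma(\tau)]^p\,d\tau .
\end{equation}
If $\gamma$ has unit speed, then for $0\le j\le p$,
\begin{equation}\label{remj}
\|\nabla^jf(x+s)-\nabla_s^jT_{f,p}(x,s)\|\le t^{p-j}\int_0^t\|\nabla^{p+1}f(x+\gamma(\tau))\|\,d\tau .
\end{equation}
\end{lemma}
\begin{proof}
The derivative of $\tau\mapsto T_{f,p}(x+\gamma(\tau),s-\gamma(\tau))$ telescopes, which gives \eqref{rem}. The same identity for $\nabla^jf$, at order $p-j$, gives \eqref{remj}.
\end{proof}

Our algorithm follows the steepest descent curve of the Taylor polynomial. For quadratic models this idea goes back to \cite{Botsaris,Vial}. Computing the curve requires no evaluation of $f$, and we do not count its arithmetic cost.

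\begin{algorithm}[ht]
\caption{Taylor flow of order $p$ (\texttt{TFp})}
\begin{algorithmic}[1]
\Require $x_0\in\R^n$ and $\epsilon\in(0,1]$. Set $k=0$ and $r=1$.
\While{$\|\nabla f(x_k)\|>\epsilon$}
\State With $T_k=T_{f,p}(x_k,\cdot)$, solve $\gamma_k'=-\nabla T_k(\gamma_k)/\|\nabla T_k(\gamma_k)\|$, $\gamma_k(0)=0$.
\State Stop at the first $t_k$ with $t_k=r$ or $\|\nabla T_k(\gamma_k(t_k))\|=\epsilon/2$. Set $s_k=\gamma_k(t_k)$.
\If{$\|\nabla f(x_k+s_k)\|\le\epsilon$ or $f(x_k+s_k)\le f(x_k)-\epsilon r/4$}
\State Accept the step: $x_{k+1}=x_k+s_k$.
\Else
\State Restart: $x_{k+1}=x_0$ and $r\gets r/2$.
\EndIf
\State $k\gets k+1$.
\EndWhile
\end{algorithmic}
\end{algorithm}

The iterations that share a value of $r$ form a \emph{run}. It suffices to find a radius below which a run cannot fail.

\begin{lemma}\label{lem:count}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold, and that every step is accepted when $r\le r_\star$, where $r_\star\in(0,1]$. Then \texttt{TFp} terminates after at most
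\begin{equation}\label{count}
\frac{16\Delta}{\epsilon r_\star}+\log_2\frac1{r_\star}+3
\end{equation}
evaluations.
\end{lemma}
\begin{proof}
The run with $r=2^{-j}$ has at most $1+2^{j+2}\Delta/\epsilon$ iterations, and it occurs only if $2^j<2/r_\star$. Sum over $j$ and add the evaluation at $x_0$.
\end{proof}

\section{Complexity analysis}

\subsection{Linear growth}\label{sec:linear}

We begin with the elementary side of the threshold. For $p=2$, a bound of the same order is proved in \cite{Fang} for cubic regularization.

\begin{lemma}\label{lem:linear}
Suppose that Assumptions~\ref{as1}--\ref{as3} hold with $\ell(t)=L_0+L_1t$. Then \eqref{count} holds with $r_\star=\min\{1,(\epsilon/(16L_0))^{1/p},(8L_1)^{-1/p}\}$.
\end{lemma}
\begin{proof}
Let $r\le r_\star$. The model decreases by $d_k=\int_0^{t_k}\|\nabla T_k(\gamma_k)\|$. Let $e_k$ be the largest value of $\|\nabla f(x_k+\gamma_k)-\nabla T_k(\gamma_k)\|$ on $[0,t_k]$. By \eqref{remj},
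\[
e_k\le r^{p-1}\bigl(L_0r+L_1(d_k+re_k)\bigr),\qquad\text{hence}\qquad e_k\le\frac\epsilon8+\frac{d_k}{4r}.
\]
Suppose that $\|\nabla f(x_k+s_k)\|>\epsilon$. Then $t_k=r$ or $e_k>\epsilon/2$, and either case gives $d_k\ge\epsilon r/2$. So $f$ decreases by at least $d_k-re_k\ge3d_k/4-\epsilon r/8\ge\epsilon r/4$.
\end{proof}

\subsection{Orders two and three}\label{sec:low}

With superlinear growth, the integral in \eqref{remj} is no longer controlled by the decrease, so we must keep the gradient bounded. Along a steepest descent curve, the gradient grows only through negative curvature. A bound on negative curvature is postulated in \cite[Assumption~4]{Jerad}. The next lemma derives one from our assumptions. Its proof ends with a point-selection argument of the kind used in the doubling lemma of \cite{Polacik}.

\begin{lemma}\label{lem:curv}
Let $p\in\{2,3\}$, $0\le\alpha<p+1$ and $\nu=(p-1+\alpha)/(p+1-\alpha)$. Suppose that Assumptions~\ref{as1}--\ref{as3} hold with $\ell(t)=L_0+L_1t^\alpha$ and $\Delta\ge1$. There is $\kappa\ge1$, depending only on $p,\alpha,L_0,L_1$, such that
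\begin{equation}\label{curv}
\lambda(x)\le\kappa(2\Delta)^\nu+\frac{\|\nabla f(x)\|^2}{2\Delta}\qquad\text{whenever }f(x)\le f(x_0).
\end{equation}
\end{lemma}
\begin{proof}
Assume that $\inf f=0$ and set $K=\max(12,3^\nu)$. The constant $\kappa$ is fixed below. Call a pair $(x,E)$ with $E\ge1$ \emph{bad} if
\[
\lambda(x)>\kappa E^\nu\qquad\text{and}\qquad f(x)+\frac{\|\nabla f(x)\|^2}{2\lambda(x)}\le E .
\]
If \eqref{curv} fails at $x$, then $(x,2\Delta)$ is bad. We show that no pair is bad.

Let $(x,E)$ be bad. Write $\lambda=\lambda(x)>1$, $g=\nabla f(x)$ and $\rho=\sqrt{E/\lambda}$. We first derive a contradiction from the hypothesis
\begin{equation}\label{hyp}
\lambda(y)\le K\lambda+\frac{\|\nabla f(y)\|^2}{3E}\qquad\text{whenever }\|y-x\|\le5\rho\text{ and }f(y)\le\tfrac32E .
\end{equation}

Take a unit eigenvector $u$ of $\nabla^2f(x)$ for the eigenvalue $-\lambda$, with its sign chosen so that $\nabla^3f(x)[u]^3\le0$. Since $p\le3$, we have for all $t\ge0$
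\begin{equation}\label{cubic}
T_{f,p}(x,tu)\le f(x)+t\|g\|-\frac\lambda2t^2\le E-\frac\lambda2\Bigl(t-\frac{\|g\|}\lambda\Bigr)^2 .
\end{equation}
As $\|g\|/\lambda\le\sqrt2\rho$, the right-hand side is below $-2E$ at $t=4\rho$. But $f\ge0$, so there is a first $t_\star\in(0,4\rho]$ with
\begin{equation}\label{gap}
f(x+t_\star u)-T_{f,p}(x,t_\star u)=E/2 .
\end{equation}
On the segment $I$ from $x$ to $c_\star=x+t_\star u$ we have $f\le\frac32E$.

The gradient may be very large on $I$, so we move $I$ by the flow $\phi_\tau$ of $-\nabla f$, for $0\le\tau\le\tau_0=1/(2K\lambda)$. For $c\in I$, the energy identity and the Cauchy--Schwarz inequality give
\[
\int_0^\tau\|\nabla f(\phi_\sigma(c))\|^2d\sigma\le\tfrac32E,\qquad
\int_0^\tau\|\nabla f(\phi_\sigma(c))\|\,d\sigma\le\sqrt{\tfrac32E\tau}\le\rho .
\]
Thus the flow exists up to time $\tau_0$ and stays in the region covered by \eqref{hyp}. It follows that $\int_0^{\tau_0}\lambda(\phi_\tau(c))\,d\tau\le1$. Both $\nabla f(\phi_\tau(c))$ and $D\phi_\tau(c)u$ solve $v'=-\nabla^2f(\phi_\tau(c))v$. Their norms therefore grow by a factor less than $3$ on every subinterval of $[0,\tau_0]$. Combining this with the first bound above yields
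\[
\|\nabla f(\phi_\tau(c))\|\le4\sqrt{E/\tau}.
\]

Now join $x$ to $c_\star$ by three arcs: the flow line from $x$ to $\phi_{\tau_0}(x)$, the curve $\phi_{\tau_0}(I)$, and the flow line of $c_\star$ traversed backwards. The first two have total length at most $13\rho$ and lie within $9\rho$ of $c_\star$. The gradient norm is at most $3\|g\|\le3\sqrt{2E\lambda}$ on the first and at most $4\sqrt{2KE\lambda}$ on the second. Hence \eqref{rem} and \eqref{gap} give
\begin{align*}
\frac E2&\le(L_0+L_1)\Bigl[\bigl(4\sqrt{2KE\lambda}\bigr)^\alpha(9\rho)^p\,13\rho+\int_0^{\tau_0}\bigl(4\sqrt{E/\tau}\bigr)^{\alpha+1}\bigl(\tfrac32E\tau\bigr)^{p/2}d\tau\Bigr]\\
&\le C\,E^{(p+1+\alpha)/2}\lambda^{-(p+1-\alpha)/2}.
\end{align*}
The integral converges because $\alpha<p+1$, and $C$ depends only on $p,\alpha,L_0,L_1$. With $\kappa=\max\{1,(2C)^{2/(p+1-\alpha)}\}$ we obtain $\lambda\le\kappa E^\nu$, a contradiction.

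So \eqref{hyp} fails at some $y$ within $5\rho$ of $x$. Then $\lambda(y)>K\lambda>\kappa(3E)^\nu$ and $f(y)+\|\nabla f(y)\|^2/(2\lambda(y))\le3E$. The pair $(y,3E)$ is therefore bad, and its value of $\rho$ is at most $\sqrt{3/K}\,\rho\le\rho/2$. Iterating produces a bounded sequence of points along which $\lambda(\cdot)\to\infty$. This contradicts the continuity of $\nabla^2f$.
\end{proof}

We can now bound the gradient along a whole run. Taking $\Delta\ge1$ loses no generality.

\begin{theorem}\label{thm:upper}
Under the hypotheses of Lemma~\ref{lem:curv}, set
\[
\kappa_1=1+\kappa(2\Delta)^\nu,\qquad\Gamma_1=\max(\Gamma,\sqrt{\kappa_1\Delta}),\qquad\bar L=\max\{1,\ell(e^8\Gamma_1+1)\}.
\]
Then \eqref{count} holds with $r_\star=\min\{(\epsilon/(4\bar L))^{1/p},\bar L^{-1/(p-1)}\}$. In particular, \texttt{TFp} needs $\calO(\epsilon^{-(p+1)/p})$ evaluations, with a constant that is polynomial in $\Delta$ and $\Gamma$ and independent of $n$.
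\end{theorem}
\begin{proof}
Consider a run with $r\le r_\star$. Concatenate its trial curves $x_k+\gamma_k$ into a unit-speed curve $X(t)$, and let $m(t)\ge\epsilon/2$ be the norm of the current model gradient at $X(t)$. We work up to the first time, if there is one, at which $\|\nabla f(X)\|=e^8\Gamma_1+1$.

By \eqref{remj}, the model gradient has error at most $\bar Lr^p\le\min(\epsilon/4,r)$, and the model Hessian has error at most $\bar Lr^{p-1}\le1$. Therefore
\begin{equation}\label{descent}
\frac{d}{dt}f(X)\le-\frac m2,\qquad\int m\,dt\le2\Delta,\qquad\|\nabla f(X)\|\le\frac32m .
\end{equation}
A step with $t_k<r$ ends at a point where $\|\nabla f\|\le3\epsilon/4$, and the algorithm stops. So the jumps of $m$ occur at multiples of $r$, and each has size at most $r$. Between jumps, \eqref{curv} gives
\[
m'=-\nabla^2T_k(\gamma_k)[\gamma_k']^2\le\lambda(X)+1\le\kappa_1+\frac{9m^2}{8\Delta}.
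\]
In particular, $(\log m)'\le17m/(8\Delta)$ when $m\ge\Gamma_1$.

Suppose that $m(t)>\Gamma_1$, and let $t'=\sup\{\tau\le t:m(\tau)\le\Gamma_1\}$. This is well defined because $m(0)\le\Gamma$. By \eqref{descent}, $t-t'\le2\Delta/\Gamma_1\le2\Gamma_1$. The jumps in $[t',t]$ thus add up to at most $r+2\Gamma_1\le3\Gamma_1$, and they raise $\log\max(m,\Gamma_1)$ by at most $3$. The continuous part raises it by at most $17/4$. Hence $m\le e^8\Gamma_1$, and $\|\nabla f(X)\|$ never reaches $e^8\Gamma_1+1$.

So \eqref{descent} holds throughout the run. Every step either ends at an $\epsilon$-stationary point or has length $r$ and decreases $f$ by at least $\epsilon r/4$. Lemma~\ref{lem:count} concludes the proof.
\end{proof}

The order in $\epsilon$ is already optimal when $L_1=0$ \cite{Carmon}. The exponent $p+1$ cannot be raised either, even in one dimension.

\begin{theorem}\label{thm:super}
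Let $p\ge2$ and $\ell(t)\ge L_1t^\alpha$, with $L_1>0$ and $\alpha>p+1$. For all $\Delta,\epsilon>0$ there is $\Gamma$ such that no fixed number of evaluations finds an $\epsilon$-stationary point with probability $1/2$ for every univariate $f$ satisfying Assumptions~\ref{as1}--\ref{as3}.
\end{theorem}
\begin{proof}
Choose $\beta\in(0,1)$ so that $\theta=\alpha(1-\beta)-(p+1-\beta)>0$. If a function $\varphi$ satisfies
\begin{equation}\label{hom}
|\varphi^{(p+1)}|\le C|\varphi'|^\alpha ,
\end{equation}
then $R^\beta\varphi(\cdot/R)$ satisfies the same inequality with constant $CR^\theta$.

Let $\chi$ be smooth on $(0,\infty)$ with $\chi'>0$, equal to $t^\beta$ on $(0,1]$ and affine on $[2,\infty)$. It satisfies \eqref{hom} for some $C$. Fix $a>0$ with $Ca^\theta\le L_1$, $a^\beta\le\Delta$ and $a^{\beta-1}\inf\chi'>\epsilon$. Set $x_0=a$ and $\Gamma=\beta a^{\beta-1}$.

Let $\psi>0$ be smooth on $\R$ with $\psi'<0$ and $\psi(x)=|x|^\beta$ for $x\le-1$. Take disjoint closed intervals $I_1,\dots,I_N\subset(-1,1)$. For each $i$, choose a smooth $\varphi_i\ge0$ equal to $\psi(x)$ to the left of $I_i$ and to $\psi(-x)$ to its right. Choose it with a single critical point, near which it is quadratic. By compactness, all the $\varphi_i$ satisfy \eqref{hom} on $[-1,1]$ with some constant $C_N$. For $R<a$, define
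\[
f_i(x)=R^\beta\varphi_i(x/R)\ \text{ if }|x|\le R,\qquad f_i(x)=a^\beta\chi(|x|/a)\ \text{ if }|x|\ge R .
\]
For small $R$, each $f_i$ satisfies the three assumptions, and its $\epsilon$-stationary points lie in $RI_i$.

An evaluation outside $RI_i$ reveals only on which side of this interval it lies. A deterministic algorithm with $k$ evaluations therefore succeeds for fewer than $2^k$ indices. For uniformly random $i$, any randomized algorithm succeeds with probability at most $2^k/N$, and $N$ is arbitrary.
\end{proof}

\subsection{Order four and above}\label{sec:high}

The restriction $p\le3$ was used only in \eqref{cubic}. We now show that it is essential. We start from a hard problem in the plane whose derivatives are large. We approximate it by a spline of degree $p$, whose $(p+1)$-th derivative is carried by finitely many planes. We then add a quartic that makes the gradient large on these planes without making stationary points easier to find.

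The first lemma supplies the hard problem. It hides a narrow valley, an idea due to Vavasis \cite{Vavasis} and used against randomized methods in \cite{Bubeck}. A \emph{probe} at a point $y\in\R^2$ reveals a function on the closed disc of radius $N^{-2}$ around $y$.

\begin{lemma}\label{lem:valley}
For each integer $N\ge10$ there is a random $h\in C^\infty(\R^2)$ with the following properties.
\begin{enumerate}
\item[(a)] $h\ge-3N$, $h(0)=-2$, $\|\nabla h(0)\|=2$, and $h(y)=\|y\|$ for $\|y\|\ge3N$. The derivatives of $h$ of orders $1$ to $p+1$ are bounded by $N^C$, where $C$ depends only on $p$.
\item[(b)] An algorithm that makes fewer than $N$ probes makes one at a point where $\|\nabla h\|<1/2$ with probability at most $96/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:valley}.
\end{proof}

The second lemma supplies the spline. We write points of $\R^3$ as $v=(u,y)\in\R\times\R^2$. The extra variable $u$ allows all the planes to be almost parallel.

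\begin{lemma}\label{lem:spline}
Let $p\ge4$, $A\ge1$ and $\eta,\vartheta\in(0,1]$. There are numbers $w_0,M_2>0$ and affine functions
\[
\pi_j(u,y)=u+b_j^\intercal y-\beta_j,\qquad\|b_j\|\le\vartheta,\qquad j=1,\dots,J,
\]
such that $J$, $M_2$ and $1/w_0$ are polynomially bounded in $A/(\eta\vartheta)$ and the following holds. Let $F\in C^2(\R^3)$ vanish for $\|v\|\ge A$ and have derivatives of orders $0$ to $2$ bounded by $A$. For each $w\in(0,w_0]$ there is $S\in C^\infty(\R^3)$ such that
\begin{enumerate}
\item[(a)] $|S-F|\le\eta$ and $\|\nabla S-\nabla F\|\le\eta$;
\item[(b)] $\|\nabla^{p+1}S\|\le M_2/w$, and $\nabla^{p+1}S(v)=0$ if $|\pi_j(v)|>w$ for all $j$;
\item[(c)] near any point $v$, the function $S$ depends only on the values of $F$ within distance $\vartheta$ of $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:spline}.
\end{proof}

The third lemma supplies the cliffs. It shows that minimizing a quartic over auxiliary variables can reproduce the slope of $\tanh$.

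\begin{lemma}\label{lem:quartic}
Let $a_k=(k-\frac12)\pi$. For $s\in\R$ and $z\in\R^M$, define
\[
q(s,z)=\sum_{k=1}^M\frac{(sz_k-1)^2+(a_kz_k+1)^2-1}{a_k}.
\]
Then $|\min_zq(s,z)|\le1$ for all $s$. Moreover, if $\|\nabla_zq(s,z)\|\le1/M$, then
\[
|\partial_sq(s,z)-\cosh^{-2}s|\le2/M .
\]
\end{lemma}
\begin{proof}
Set $z_k^\star(s)=(s-a_k)/(s^2+a_k^2)$. Completing the squares gives
\[
q(s,z)=\sum_{k=1}^M\frac{2s}{s^2+a_k^2}+\sum_{k=1}^M\frac{s^2+a_k^2}{a_k}\bigl(z_k-z_k^\star(s)\bigr)^2 .
\]
The first sum truncates the partial fraction expansion $\tanh s=\sum_{k\ge1}2s/(s^2+a_k^2)$. Its absolute value is therefore at most $1$. Its derivative is within $\sum_{k>M}2/a_k^2\le1/M$ of $\cosh^{-2}s$.

Let $g_k=\partial_{z_k}q$, so that $|g_k|\le1/M\le1$. The $s$-derivative of the $k$-th term of the second sum is
\[
\frac{a_ks}{2(s^2+a_k^2)^2}\,g_k^2-\frac{a_k^2-s^2+2a_ks}{(s^2+a_k^2)^2}\,g_k .
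\]
Its absolute value is at most $(\frac14+\sqrt2)|g_k|/a_k^2\le2/(Ma_k^2)$. Since $\sum_{k\ge1}2/a_k^2=1$, the claim follows.
\end{proof}

With these three lemmas we can prove the main lower bound.

\begin{theorem}\label{thm:main}
Let $p\ge4$ and $\limsup_{t\to\infty}\ell(t)/t=\infty$. Let $\Delta,\epsilon>0$ and $\Gamma\ge10\epsilon$. For each integer $N\ge10$ there are a dimension $n$, a point $x_0$ and a random $f\in C^\infty(\R^n)$ satisfying Assumptions~\ref{as1}--\ref{as3} with the following property. Every algorithm that makes fewer than $N/2$ evaluations finds an $\epsilon$-stationary point with probability at most $96/N$. This holds even if evaluations return derivatives of all orders.

If $\ell(t)\ge L_1t^\alpha$ with $L_1>0$ and $\alpha>1$, then $n\le N^C$, where $C$ depends only on $p,\ell,\Delta,\epsilon$.
\end{theorem}
\begin{proof}
Multiplying $f$ by a constant, and changing $\ell$ and $\Delta$ accordingly, we may assume that $\epsilon=1/4$. Take $h$ from Lemma~\ref{lem:valley} and set $\eta=\min(1/25,\Delta/8)$. All parameters below are chosen independently of the realization of $h$. We call a quantity \emph{moderate} if it is bounded by $N^C$ with $C$ as in the statement.

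\emph{Step 1: dilating the hard problem.} Let $R_0=\min(1,\Delta/(6N))$. Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. For $R_1,U\ge1$, put $R(u)=R_0+(R_1-R_0)\chi(u/U)$ and
\[
H(u,y)=R(u)\bigl(3N+h(y/R(u))\bigr),\qquad H_0(u,y)=3NR(u)+R_1h(y/R_1).
\]
Then $H\ge0$ and $\nabla_yH=\nabla h(y/R(u))$. For $|u|\le1$ we have $H(u,0)\le\Delta/2$ and $\|\nabla H(u,0)\|=2$. Choose $R_1$ and then $U$, both moderate, so that
\begin{equation}\label{H0}
\|\nabla^{p+1}H_0\|\le\ell(0)/2 .
\end{equation}
The difference $F=H-H_0$ vanishes for $|u|\ge2U$. It also vanishes for $\|y\|\ge3NR_1$, because $h$ is the Euclidean norm far from the origin. So $F$ satisfies the hypotheses of Lemma~\ref{lem:spline} with a moderate $A$. There is also a moderate $M_1\ge1+\sup|\partial_uH|$.

\emph{Step 2: the spline.} On $\{\|y\|\le3NR_1+2\}$, the maps $(u,y)\mapsto y/R(u)$ and $(u,y)\mapsto y/R_1$ have a common moderate Lipschitz constant $M_0\ge1$. Apply Lemma~\ref{lem:spline} with
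\[
\vartheta=\min\bigl(\eta/M_1,\ 1/(M_0N^2)\bigr).
\]
This gives the functions $\pi_j$ and moderate numbers $J$, $M_2$ and $1/w_0$. Set $d=\eta/J$. By the hypothesis on $\ell$, we can choose $t\ge M_1$ such that $w=d/(8t)\le w_0$ and
\begin{equation}\label{tchoice}
\ell(t)\ge\frac{16M_2}d\,t=\frac{2M_2}w .
\end{equation}
Let $S$ be the approximation of $F$ for this $w$.

\emph{Step 3: the objective.} Let $M=\lceil16Jt/\eta\rceil$ and $\Lambda=Mt/d$. With $z=(z^1,\dots,z^J)\in(\R^M)^J$, define
\[
f(v,z)=H_0(v)+S(v)+d\sum_{j=1}^Jq\bigl(\pi_j(v)/w,\ \Lambda z^j\bigr).
\]
The dimension is $n=3+JM$. If $\ell(t)\ge L_1t^\alpha$ with $\alpha>1$, then $t$ can be taken moderate, and $n$ is moderate too.

Put $G_j(v)=8t\cosh^{-2}(\pi_j(v)/w)\ge0$. At a point where $\|\nabla_zf\|\le t$, each copy of $q$ satisfies $\|\nabla_zq\|\le t/(d\Lambda)=1/M$. By Lemma~\ref{lem:quartic}, $(d/w)\partial_sq$ is then within $16t/M\le\eta/J$ of $G_j$. Together with Lemma~\ref{lem:spline}(a), this gives
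\begin{equation}\label{grad}
\Bigl\|\nabla_vf-\nabla H-\sum_jG_j\,(1,b_j)\Bigr\|\le3\eta\qquad\text{if }\|\nabla_zf\|\le t .
\end{equation}
The $u$-component of \eqref{grad} shows that
\begin{equation}\label{sumG}
\sum_jG_j\le\|\nabla f\|+M_1\qquad\text{if }\|\nabla f\|\le t .
\end{equation}

\emph{Step 4: Assumption~\ref{as3}.} The last term of $f$ is a quartic and $p\ge4$, so $\nabla^{p+1}f=\nabla^{p+1}(H_0+S)$. If $|\pi_j(v)|>w$ for all $j$, the assumption follows from \eqref{H0} and Lemma~\ref{lem:spline}(b). Otherwise some $G_j$ is at least $8t\cosh^{-2}1>3t>t+M_1$. Then \eqref{sumG} forces $\|\nabla f\|>t$, and \eqref{tchoice} yields
\[
\|\nabla^{p+1}f\|\le\frac{\ell(0)}2+\frac{M_2}w\le\ell(t)\le\ell(\|\nabla f\|).
\]

\emph{Step 5: Assumption~\ref{as2}.} Since $\int_\R G_j(u,0)\,du=2d$, there is $u_0\in[0,1]$ with $\sum_jG_j(u_0,0)\le2\eta$. Let $x_0=(u_0,0,z_0)$, where $z_0$ minimizes $f(u_0,0,\cdot)$. This point does not depend on $h$. By \eqref{grad}, $\|\nabla f(x_0)\|\le2+7\eta\le10\epsilon$. Lemmas~\ref{lem:spline}(a) and~\ref{lem:quartic} give $f\ge-2\eta$ and $f(x_0)\le\Delta/2+2\eta$. The gap is therefore at most $\Delta$.

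\emph{Step 6: reduction to probes.} Suppose that $\|\nabla f(u,y,z)\|\le1/4$. Then $\sum_jG_j\le2M_1$ by \eqref{sumG}, and the $y$-component of \eqref{grad} gives
\[
\|\nabla h(y/R(u))\|\le\tfrac14+2M_1\vartheta+3\eta\le\tfrac14+5\eta<\tfrac12 .
\]
Moreover, $f$ is determined near any point $(u,y,z)$ by two probes of $h$, at $y/R(u)$ and at $y/R_1$. For $\|y\|\le3NR_1+1$ this follows from Lemma~\ref{lem:spline}(c) and the choice of $\vartheta$. For larger $\|y\|$, the function $F$ vanishes within distance $\vartheta$ of $(u,y)$, and only $H_0$ involves $h$.

So fewer than $N/2$ evaluations of $f$ can be simulated by fewer than $N$ probes. An evaluation at an $\epsilon$-stationary point produces a probe where $\|\nabla h\|<1/2$. Lemma~\ref{lem:valley}(b) completes the proof.
\end{proof}

For $\alpha>1$, the cost thus grows at least like a power of the dimension, however small the gap $\Delta$ is. Lemma~\ref{lem:linear} and Theorems~\ref{thm:upper}, \ref{thm:super} and~\ref{thm:main} together give the classification.

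\begin{corollary}
Let $L_0,L_1>0$. For $p\in\{2,3\}$, the function $\ell(t)=L_0+L_1t^\alpha$ is tractable at order $p$ if $0\le\alpha<p+1$, and is not tractable if $\alpha>p+1$. For $p\ge4$, a positive nondecreasing function $\ell$ is tractable at order $p$ if and only if $\ell(t)=\calO(t)$ as $t\to\infty$. In each of these tractable cases, \texttt{TFp} needs $\calO(\epsilon^{-(p+1)/p})$ evaluations and no knowledge of $\ell$, $\Delta$ or $\Gamma$.
\end{corollary}

\section{Conclusion and Perspectives}\label{sec:concl}

The critical exponent in \eqref{power} is $3$ at order two, $4$ at order three, and $1$ at every higher order. Second- and third-order methods thus keep their optimal rates far beyond linear growth. From order four on, a dimension-free theory for superlinear growth needs an extra hypothesis. The two-point condition and the one-sided tensor bounds of \cite{Jerad} are natural candidates, since our lower bounds concern the pointwise inequality alone.

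We have not settled the borderline case $\alpha=p+1$ for $p\in\{2,3\}$, where the integral in the proof of Lemma~\ref{lem:curv} diverges. The exact dependence on the dimension in Theorem~\ref{thm:main} also remains open.

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:valley}}\label{app:valley}

Fix a smooth convex function $\xi$ with $\xi''\le2$, equal to $0$ for $t\le-\frac12$ and to $t$ for $t\ge\frac12$. Let $\omega_j=0$ for integers $j\le1$, and let $\omega_2,\omega_3,\dots$ be independent and uniform on $[0,\frac18]$. Define
\[
c(t)=\omega_j+(\omega_{j+1}-\omega_j)\,\xi'(t-j-\tfrac12)\qquad\text{for }t\in[j,j+1].
\]
Then $c$ is smooth, $0\le c\le\frac18$, $|c'|\le\frac14$, and $c=0$ on $(-\infty,1]$. With $K=N^3$ and $\delta=y_2-c(y_1)$, set
\[
V(y)=-2-2y_1+K^2\delta^2+K\xi(y_1-N-1),\qquad h(y)=\|y\|-\xi\bigl(\|y\|-V(y)\bigr).
\]
Thus $h$ is a smoothed minimum of $\|y\|$ and $V$, and $h\ge\min(\|y\|,V)-\frac12$.

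\emph{Part (a).} If $h(y)\ne\|y\|$, then $V(y)<\|y\|+\frac12$. Since $\|y\|\le|y_1|+|\delta|+\frac18$ and $|\delta|\le\frac12K^2\delta^2+\frac12K^{-2}$, this implies
\[
\tfrac12K^2\delta^2+K\xi(y_1-N-1)<|y_1|+2y_1+3 .
\]
It follows that $-3<y_1<N+2$ and $K^2\delta^2\le6N+18\le N^2$. Hence $h(y)=\|y\|$ outside the tube
\[
\calT=\{y:\ -3\le y_1\le N+2,\ |y_2-c(y_1)|\le N^{-2}\}.
\]
On $\calT$ we have $h\ge-2N-7\ge-3N$. For $\|y\|\le1/(2K)$ we have $h=V$, so $h$ is smooth, $h(0)=-2$ and $\nabla h(0)=(-2,0)$. The derivative bounds follow from the chain rule, because $V$ is differentiated only on $\calT$ and the norm only where $\|y\|\ge1/(2K)$.

\emph{Points with small gradient.} We claim that $\|\nabla h\|\ge\frac12$ outside $\calT\cap\{y_1\ge N\}$. Only points $y\in\calT\setminus\{0\}$ with $y_1<N$ need checking. There,
\[
\nabla h=(1-\theta)\frac y{\|y\|}+\theta\nabla V,\qquad\theta=\xi'(\|y\|-V)\in[0,1].
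\]
The vector $\tau=(1,c'(y_1))$ satisfies $\|\tau\|\le1.04$ and $\tau^\intercal\nabla V=-2$. This settles the case $\theta=1$. If $y_1\le0$, then $\nabla V=(-2,2K^2y_2)$ and $y^\intercal\nabla V\ge0$, so $\|\nabla h\|^2\ge(1-\theta)^2+4\theta^2\ge\frac45$.

Now let $y_1>0$ and $\theta<1$. Then $V>-\frac12$, so $K|\delta|\ge1$ and $|\partial_2V|\ge2K$. Three cases remain.
\begin{itemize}
\item If $\theta\ge1/K$, then $|\partial_2h|\ge1$.
\item If $\theta<1/K$ and $y_1\le1$, then again $\nabla V=(-2,2K^2y_2)$, and $y^\intercal\nabla h\ge(1-3\theta)\|y\|$.
\item If $\theta<1/K$ and $y_1>1$, then $|y_2|\le\frac14$ gives $\tau^\intercal y\ge0.9\|y\|$. Hence $\tau^\intercal\nabla h\ge0.9(1-\theta)-2\theta\ge0.8$.
\end{itemize}
This proves the claim.

\emph{Part (b).} By conditioning on its randomness, we may assume that the algorithm is deterministic. Call the $i$-th probe a \emph{hit} if its disc meets $\calT\cap\{y_1\ge i+1\}$. By the claim, a probe with index $i\le N-1$ at a point where $\|\nabla h\|<\frac12$ is a hit.

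If probe $i$ is not a hit, its answer is $\|y\|$ on $\{y_1\ge i+1\}$ and is determined by $\omega_2,\dots,\omega_{i+1}$ elsewhere. So, on the event that the first $i-1$ probes are not hits, the centre $(a,b)$ of probe $i$ coincides with a function of $\omega_2,\dots,\omega_i$.

A hit at probe $i$ requires $|b-c(a')|\le3N^{-2}$, where $a'=\max(a,i+1)$. Given $\omega_2,\dots,\omega_i$, the value $c(a')$ is a fixed convex combination of two independent uniform variables on $[0,\frac18]$. Its density is therefore at most $16$. The first hit thus occurs at probe $i$ with probability at most $96N^{-2}$. Summing over $i<N$ proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:spline}}\label{app:spline}

We use the simplex spline \cite{Micchelli}. Take $p+4$ points of $\R^3$, no four of them coplanar, and form their convex combination with weights uniformly distributed on the simplex. Its density $B$ is compactly supported and of class $C^{p-1}$. It is a polynomial of degree at most $p$ on each cell cut out by the planes through three of the points. After a rotation, none of these planes is parallel to the $u$-axis. Below, $C,C'\ge1$ depend only on $p$.

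For $\mu\le1$, let $B_\mu(u,y)=\mu^{-4}B(u/\mu^2,y/\mu)$. This is a probability density supported in the ball of radius $C\mu$. Its planes have equations $u+b^\intercal y=\beta$ with $\|b\|\le C\mu$. Set $w_0=\min(\vartheta/3,\eta/(3A))$ and $\mu=w_0/C$. Then $F*B_\mu$ and its gradient are within $\eta/3$ of $F$ and $\nabla F$.

For $\zeta\le1$, replace the convolution by the Riemann sum
\[
S_0(v)=\zeta^3\sum_{a\in\zeta\mathbb Z^3,\ \|a\|\le A}F(a)B_\mu(v-a).
\]
The functions $a\mapsto F(a)B_\mu(v-a)$ and $a\mapsto F(a)\nabla B_\mu(v-a)$ are supported in a ball of radius $1$ and have Lipschitz constants $\calO(A\mu^{-8})$. So $S_0$ and $\nabla S_0$ are within $C'A\mu^{-8}\zeta$ of $F*B_\mu$ and its gradient. We take $\zeta=\eta\mu^8/(3C'A)$.

Let $\pi_1,\dots,\pi_J$ describe the planes of all the translates in this sum. They do not depend on $F$, and $J=\calO((A/\zeta)^3)$. Away from these planes, $S_0$ is locally a polynomial of degree at most $p$. Moreover, $\nabla^{p-1}S_0$ is Lipschitz with constant $\calO(A^4\mu^{-4-2p})$.

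Finally, let $S$ be the convolution of $S_0$ with a standard mollifier of radius $w/2$. This adds at most $Aw/2\le\eta/3$ to the errors, which proves (a). Placing $p$ derivatives on $S_0$ and one on the mollifier gives $\|\nabla^{p+1}S\|\le M_2/w$ with $M_2=\calO(A^4\mu^{-4-2p})$. If $|\pi_j(v)|>w$ for all $j$, then $v$ is farther than $w/\sqrt2$ from every plane, so $S$ is a polynomial of degree at most $p$ near $v$. This proves (b). The value $S(v')$ involves $F(a)$ only for $\|a-v'\|\le w_0+w/2\le\vartheta/2$, which proves (c). \qed

\end{document}
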